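\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Fh}{\widehat F}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eh}{\widehat{\mathrm{err}}}
\newcommand{\Ot}{\widetilde O}

\title{Distance from a Random Initialization Controls Gradient Descent:\\ Margin-Free Test Bounds and Quadratic Width at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the ball of radius $\rho$ around a standard Gaussian initialization behaves like a random subspace whose dimension does not depend on the number of parameters. This has two consequences. First, distance from initialization alone controls generalization. For any classifier that is a polynomial of degree $D$ in its weights, the test error is at most twice the training error plus $\Ot((D^2\rho^2/n)^{1/3})$. The bound involves no margin, Lipschitz constant, width or dimension, and its rate is optimal in $D$, $\rho$ and $n$. It extends to deep networks with softplus, tanh or GELU activation, with only polylogarithmic dependence on the margin. The test error of gradient descent is then bounded by its cumulative training loss at every width. Second, we determine how far from initialization the neural tangent kernel keeps its margin. If the margin holds with probability $1-e^{-k}$ at initialization, it survives up to distance $\sqrt k$, up to logarithms, and this is sharp. Hence, on data separable with margin $\gamma$ by a polynomial kernel, gradient descent trains networks with any fixed number $L$ of hidden layers at width $\Ot(\gamma^{-2})$, with test error $\Ot(1/(\gamma^2n))$. The stability analysis of Taheri, Thrampoulidis and Mazumdar needs width $\gamma^{-(6L+4)}$.
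\end{abstract}

\section{Introduction}
\subsection{Overview}

Taheri, Thrampoulidis and Mazumdar \cite{TTM} bound the generalization gap of gradient descent (GD) on deep smooth networks by the cumulative training loss divided by the sample size $n$. When a good solution lies at distance $\rho$ from the Gaussian initialization, their bound is $O(\rho^2G_0^2/n)$, where $G_0$ is the Lipschitz constant of the network. The proof controls the Hessian along the whole trajectory and needs width $m\gtrsim\rho^{6L+4}$. Their experiments suggest that the training curve remains informative when this condition cannot be verified. They ask whether the width can be reduced, and they note that the extent of the kernel regime is not understood.

Two questions lie behind this. Is the distance from a random initialization enough, by itself, to guarantee generalization \cite{NK}? And how far can the weights travel before the neural tangent kernel (NTK) degenerates? A Hessian bound cannot settle either. A Hessian of order $1/\sqrt m$ justifies linearization only for $\rho\lesssim m^{1/4}$, whereas a typical neuron hardly moves until $\rho\approx\sqrt m$.

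We answer both questions without linearizing. Around a fixed center, an arbitrarily small ball can contain every classifier in the model, as linear predictors near zero show. Around a Gaussian center this cannot happen. We prove that every behavior of a low-degree model that occurs in the ball also occurs, with appreciable probability, on a low-dimensional random slice through the center. On the slice we can count parameters, which gives generalization. Each point of the slice is itself standard Gaussian, so properties of the initialization transfer to the ball, which gives optimization.

\begin{table}[t]
\centering
\begin{tabular}{lllll}
\hline
&\textbf{Hidden layers}&\textbf{Activation}&\textbf{Margin $\gamma$}&\textbf{Width}\\
\hline
\cite{JT}&1&ReLU&NTK&$\gamma^{-8}$\\
\cite{TT}&1&smooth&NTK&$\gamma^{-4}$\\
\cite{CCZG}&$L$&ReLU&NTK&$\gamma^{-8}$\\
\cite{TTM}&$L$&smooth&NTK&$\gamma^{-(6L+4)}$\\
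Thm.~\ref{thm:gd}&$L$&analytic&NTK, w.p.\ $1-e^{-\Omega(m)}$&$\gamma^{-2}$\\
Cor.~\ref{cor:width}&$L$&analytic&polynomial kernel&$\gamma^{-2}$\\
\hline
\end{tabular}
\caption{Sufficient widths for GD at fixed depth, up to logarithms. Our separability assumptions are stronger than a margin at a single draw of the initialization.}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item Theorem \ref{thm:slice} is the slice principle. It implies a version of Warren's bound on sign patterns that does not involve the number of variables.
\item Theorem \ref{thm:poly} gives an optimal, margin-free test error bound for every polynomial model.
\item Theorem \ref{thm:net} and Corollary \ref{cor:curve} treat deep analytic networks. They bound the test error by the training curve with no width condition.
\item Theorem \ref{thm:ntk} identifies the radius on which the NTK keeps its margin. Theorem \ref{thm:gd} and Corollary \ref{cor:width} deduce that width $\Ot(\gamma^{-2})$ suffices at every depth. No method that stays within distance $\sqrt m$ of initialization has a better exponent.
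\end{itemize}

\subsection{Prior works}

\paragraph{Distance from initialization.}
This quantity was advocated in \cite{DR,NK}. It appears in the bounds of \cite{BFT} through $\ell_{2,1}$ norms, and in those of \cite{MS,LX} for shallow networks. The closest result is by Daniely and Granot \cite{DG}. For deep analytic networks it gives sample complexity of order $\rho^2$ at unit margin, in our scaling. The norm-based bounds in these works all grow polynomially in the inverse margin, and they treat the initialization as an arbitrary reference point. For an arbitrary reference point that dependence is unavoidable. We remove it by using the randomness of the initialization.

\paragraph{Bounds from the training curve.}
For general smooth non-convex losses, stability bounds grow exponentially in the sum of the step-sizes \cite{HRS}. The works \cite{TT,TTM} avoid this through a width condition. The deterministic PAC-Bayes bounds of \cite{CFDGD} use the random initialization, but involve the Hessian along the trajectory.

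\paragraph{Width under separability.}
Table 1 lists the closest results. The exponent $2$ was obtained in \cite{MOSW} for two-layer ReLU networks with a coupled, rescaled initialization. For deep smooth networks with squared loss, see \cite{ZWWLKY}.

\paragraph{Polynomials in Gaussian space.}
Warren's theorem \cite{War} and tube estimates such as \cite{Lotz} depend on the ambient dimension. Dimension-free statements are known for a single polynomial \cite{Kane}, and for neighborhoods of complex varieties \cite{Kla}. The latter suggested our use of complex fibers. Counting bounded regions through critical points of $\sum_i\log|p_i|$ is classical \cite{CHKS}. Training in random subspaces was studied empirically in \cite{LFLY}. Appendix \ref{app:width} follows the small-ball method of \cite{Men}.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The closed ball is $B(w,\rho)$, the unit sphere of $\R^{s+1}$ is $S^s$, and $e_0$ is the first basis vector. The probability simplex on $[n]$ is $\Delta_n$. Constants $c,C$ may change between lines. They are absolute for polynomial models. For networks they may depend on the depth, the activation and the degree $q$ of Corollary \ref{cor:width}. For networks, $\Ot$ hides a factor $\ell^C$, where $\ell$ is the logarithm specified in the statement.

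\section{Main results}

Consider a model $\Phi(w,x)$ with weights $w\in\R^N$, initialized at $w_0\sim N(0,I)$. The initialization is independent of the i.i.d.\ sample $(x_i,y_i)_{i\le n}$, and $y_i\in\{\pm1\}$. Put
\[
\err(w)=\Pr_{x,y}\big(y\Phi(w,x)\le0\big),\qquad
\eh_\gamma(w)=\frac1n\#\{i:y_i\Phi(w,x_i)\le\gamma\},\qquad
\rho(w)=\max\{1,\|w-w_0\|\}.
\]
For a loss $f\ge0$, let $\Fh(w)=\frac1n\sum_if(y_i\Phi(w,x_i))$. GD is the iteration $w_{t+1}=w_t-\eta\nabla\Fh(w_t)$, and its cumulative loss is $A_T=\eta\sum_{t<T}\Fh(w_t)$.

\subsection{A ball around a Gaussian point behaves like a random slice}

Write $w_0=(G_1+G_2)/\sqrt2$, where $G_1,G_2\in\R^N$ and $Y\in\R^{N\times s}$ are independent and standard Gaussian. Let $\Gamma=(G_1,Y)$, and define the \emph{random slice}
\[
\mathcal S=\{(\Gamma t+G_2)/\sqrt2:\ t\in S^s\}.
\]
It contains $w_0$ and lies in an affine space of dimension $s+1$. For each fixed $t$, the corresponding point is standard Gaussian. A \emph{cell} of real polynomials $p_1,\dots,p_n$ is a set $\{w:\epsilon_ip_i(w)>0\text{ for all }i\}$, where $\epsilon\in\{\pm1\}^n$.

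\begin{theorem}[Slice principle]\label{thm:slice}
Let $p_1,\dots,p_n$ be polynomials of degree at most $D$ on $\R^N$. Let $D,\rho\ge1$, and let the integer $s$ satisfy
\begin{equation}\label{eq:s}
s\ge C_0D^2\rho^2(1+n/s)^2,
\end{equation}
where $C_0$ is an absolute constant. With probability at least $1-e^{-s}$ over $w_0$, every cell $\mathcal C$ that meets $B(w_0,\rho)$ satisfies
\[
\Pr(\mathcal S\cap\mathcal C\neq\emptyset\mid w_0)\ge e^{-Cs}.
\]
\end{theorem}

Nothing is assumed about $N$ or about the coefficients.

\begin{corollary}[Dimension-free Warren bound]\label{cor:warren}
Let $s\ge C(D\rho n)^{2/3}$ be an integer. With probability at least $1-e^{-s}$, the vector $(\mathbf 1\{p_i(w)>0\})_{i\le n}$ takes at most $(2Dn)^{Cs}$ values on $B(w_0,\rho)$.
\end{corollary}

\begin{remark}
The proof (Appendix \ref{app:slice}) translates the slice so that it passes through a point of the cell. If the cell extends some distance along it, a cheap change of measure undoes the translation. Otherwise the cell traps a critical point of $\sum_i\log|p_i|$. That point lies on a complex variety of codimension at least $s$. Complex curves cannot be trapped, so the translation can again be undone, now along a complex slice. The result is a variety of high codimension and controlled degree that passes near a uniformly random real point, which is exponentially unlikely.
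\end{remark}

\subsection{Test error bounds without margins}

\begin{theorem}[Polynomial models]\label{thm:poly}
Suppose $w\mapsto\Phi(w,x)$ is a polynomial of degree at most $D$ for every $x$. For every data distribution, with probability at least $1-\delta$, all $w\in\R^N$ satisfy
\[
\err(w)\le2\,\eh_0(w)+C\left[\Big(\frac{D^2\rho(w)^2}{n}\Big)^{1/3}+\frac{\log(1/\delta)}n\right]\log(2Dn).
\]
Conversely, let $D$ be even, $\rho\ge1$ and $n\ge D^2\rho^2$. There are such a model and a distribution for which, with probability at least $0.9$, some $w\in B(w_0,\rho)$ has $\eh_0(w)=0$ and $\err(w)\ge\frac1{20}(D^2\rho^2/n)^{1/3}$.
\end{theorem}

Thus $\Ot(D^2\rho^2)$ samples suffice for any fixed accuracy, whatever the training algorithm. The theorem covers deep linear networks, polynomial activations (including the XOR model of \cite{TTM}), tensor factorizations and linear attention, with arbitrary weight sharing. The inputs need not be bounded. For other Gaussian initializations, measure each weight in units of its initial standard deviation.

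\subsubsection{Deep networks at every width}

From now on $\|x\|\le1$, and $\Phi$ is the network with $L$ hidden layers of width $m$ in the NTK scaling:
\[
z^1=W_1x,\qquad z^{l+1}=W_{l+1}\sigma(z^l)/\sqrt m,\qquad\Phi(w,x)=z^{L+1}\in\R.
\]
We assume that $\sigma$ is real on $\R$, that $\sigma(0)=0$, and that $\sigma$ is holomorphic with $|\sigma'|\le\beta$ on the strip $|\mathrm{Im}\,z|\le1$. Examples are tanh, GELU and softplus (shifted by $\log2$).

\begin{theorem}[Test error of deep nets]\label{thm:net}
Fix $\gamma\in(0,1]$. Let $\ell=\log(8nm/(\gamma\delta))$ and $\lambda(w)=1+(\rho(w)+\sqrt{\log(2n/\delta)})/\sqrt m$. For every $m$, with probability at least $1-\delta$, all $w$ satisfy
\begin{align}
\err(w)&\le2\,\eh_\gamma(w)+\Ot\Big(\big(\lambda(w)^{2L}\rho(w)^2/n\big)^{1/3}\Big),\label{eq:free}\\
\err(w)&\le2\,\eh_1(w)+C\,\frac{\lambda(w)^{2L}\rho(w)^2\log(2nm)+\log(1/\delta)}n.\label{eq:fast}
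\end{align}
\end{theorem}

In \eqref{eq:free} the margin enters only through logarithms, so $\gamma=n^{-100}$ is allowed. The fast rate \eqref{eq:fast} needs unit margin. Its complexity term has the order found in \cite{DG}, and we include it because it follows quickly from the same lemma. Note that $\lambda(w)=O(1)$ up to distance $\sqrt m$ once $m\ge\log(2n/\delta)$.

\begin{corollary}[Test error from the training curve]\label{cor:curve}
Suppose GD satisfies the descent inequality
\begin{equation}\label{eq:des}
\Fh(w_{t+1})\le\Fh(w_t)-\tfrac\eta2\|\nabla\Fh(w_t)\|^2\qquad(t<T).
\end{equation}
Then Theorems \ref{thm:poly} and \ref{thm:net} hold for $w_T$ with $\rho(w_T)^2$ replaced by $1+2A_T\log(eT)$.
\end{corollary}

With \eqref{eq:fast}, this is a high-probability form, for the classification error, of the cumulative-loss bound of \cite{TTM}. It needs no width condition and no target weights. For polynomial models it says that deterministic GD cannot overfit, in the sense of Theorem \ref{thm:poly}, until $A_T$ is of order $n/D^2$, up to logarithms.

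\subsection{The extent of the kernel regime}

Fix the training set and a set $I$ of weights, for example all of them. The tangent margin at $w$ is
\[
\gamma_I(w)=\max_{\|u\|\le1}\min_i\,y_i\langle\nabla_I\Phi(w,x_i),u\rangle
=\min_{\pi\in\Delta_n}\Big\|\sum_i\pi_iy_i\nabla_I\Phi(w,x_i)\Big\|.
\]
The usual NTK separability condition \cite{TTM} is $\gamma_I(w_0)\ge\gamma$. We also record its probability.

\begin{assumption}[NTK separability with exponent $k$]\label{ass}
For some $\gamma\in(0,1]$ and $k\le m$, we have $\Pr_{w_0}(\gamma_I(w_0)<\gamma)\le e^{-k}$.
\end{assumption}

\begin{theorem}[Persistence of the margin]\label{thm:ntk}
Let Assumption \ref{ass} hold, and let $\ell\ge\log(8nm/\gamma)$. There is a constant $C_1$ such that, if $k\ge\ell^{2C_1}/\gamma^2$, then with probability at least $1-\exp(-k/\ell^{C_1})$,
\[
\gamma_I(w)\ge\gamma/16\qquad\text{for all }w\in B\big(w_0,\sqrt k/\ell^{C_1}\big).
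\]
\end{theorem}

The radius is sharp up to logarithms. Indeed, if $\Pr(\gamma_I(w_0)<\gamma)\ge e^{-k}$, Gaussian concentration shows that the median distance from $w_0$ to $\{\gamma_I<\gamma\}$ is at most $\sqrt{2k}$. Individual tangent features may change by far more than $\gamma$ within this radius.

\begin{theorem}[Train and test error of GD]\label{thm:gd}
Let $\ell=\log(8nmT/(\gamma\delta))$. Suppose Assumption \ref{ass} holds for almost every sample, with $k\ge\ell^C/\gamma^2$. Train all layers by GD with $\eta\le c/(1+\Fh(w_0))$, in either of these settings:
\begin{itemize}
\item[(a)] $f$ is the exponential loss;
\item[(b)] $f$ is the logistic loss, $I$ is the output layer, and that layer is initialized at zero.
\end{itemize}
Then, with probability at least $1-\delta$, we have $\max_{t\le T}\|w_t-w_0\|=\Ot(1/\gamma)$ and
\[
\Fh(w_T)=\Ot\Big(\frac1{\gamma^2\eta T}\Big),\qquad
\err(w_T)=\Ot\Big(\frac1{\gamma^2\eta T}+\frac1{\gamma^2n}\Big).
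\]
\end{theorem}

\subsubsection{Specializing to polynomially separable data}

Assumption \ref{ass} concerns only the initialization, where the neurons of a layer are conditionally independent. This lets us verify it with $k=\Omega(m)$.

\begin{corollary}[Quadratic width at every depth]\label{cor:width}
Let $\|x\|=1$ and $y\langle Q,x^{\otimes q}\rangle\ge\gamma$ almost surely, for a tensor $Q$ of order $q\ge1$ with $\|Q\|\le1$. For $Z\sim N(0,1)$, suppose that $\E\sigma^{(q)}(Z)\ne0$ and that $\E\sigma'(tZ)>0$ for all $t\ge0$. If $m\ge\ell^C/\gamma^2$, the conclusions of Theorem \ref{thm:gd} hold in both settings.

Conversely, suppose $C\log(2/\gamma)\le m\le c\gamma^{-2}/\log(2/\gamma)$. There is a training set satisfying the same separability condition that, with probability at least $0.9$, no $w\in B(w_0,\sqrt m)$ classifies with margin $1$.
\end{corollary}

Tanh, GELU and softplus satisfy the condition on $\sigma'$. Each has $\E\sigma^{(q)}(Z)\ne0$ for infinitely many $q$. Hence, if the inputs have a fixed nonzero constant coordinate, every polynomial kernel of fixed degree is covered. For the $d$-dimensional XOR distribution, $q=2$ and $\gamma=\sqrt2/d$. So softplus networks of any depth learn it at width $\Ot(d^2)$.

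\begin{remark}
For the logistic loss with a Gaussian output layer we obtain less. While $\frac1n\sum_i|f'(y_i\Phi(w_t,x_i))|\ge\varepsilon$, the gradient has norm at least $\gamma\varepsilon/16$. Then \eqref{eq:des} bounds the path length by $32\Fh(w_0)/(\gamma\varepsilon)$. So training error $2\varepsilon$ is reached when $k\ge\ell^C(1+\Fh(w_0))^2/(\gamma\varepsilon)^2$. The exponent of $\gamma$ is unchanged, but the dependence on $\varepsilon$ is polynomial.
\end{remark}

\section{Conclusions and Future Directions}

A Gaussian initialization makes its neighborhood effectively low-dimensional. This yields generalization from the distance traveled alone. It also extends the optimization guarantees of the kernel regime from distance $m^{1/4}$ to nearly $m^{1/2}$. Several questions remain open.
\begin{itemize}
\item Does Corollary \ref{cor:width} hold under a margin for the infinite-width NTK alone? Such a margin might be carried by rare neurons, in which case $k$ would be much smaller than $m$.
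\item Our argument needs analytic activations. Is there a margin-free bound for ReLU networks?
\item The powers of the logarithms in the network results grow with $L$, and we have not optimized them.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{BFT} P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
\bibitem{CHKS} F. Catanese, S. Ho\c sten, A. Khetan, B. Sturmfels. The maximum likelihood degree. Amer. J. Math., 2006.
\bibitem{CCZG} Z. Chen, Y. Cao, D. Zou, Q. Gu. How much over-parameterization is sufficient to learn deep ReLU networks? ICLR, 2021.
\bibitem{Chi} E. Chirka. \emph{Complex Analytic Sets}. Kluwer, 1989.
\bibitem{CFDGD} E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj, A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. arXiv:2209.02525.
\bibitem{DG} A. Daniely, E. Granot. Generalization bounds for neural networks via approximate description length. NeurIPS, 2019.
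\bibitem{DR} G. K. Dziugaite, D. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. UAI, 2017.
\bibitem{HRS} M. Hardt, B. Recht, Y. Singer. Train faster, generalize better. ICML, 2016.
\bibitem{JT} Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
\bibitem{Kane} D. Kane. A small PRG for polynomial threshold functions of Gaussians. FOCS, 2011.
\bibitem{Kla} B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. J. Geom. Anal., 2018.
\bibitem{LX} Y. Lei, Y. Xie. Towards initialization-dependent and non-vacuous generalization bounds for overparameterized shallow neural networks. arXiv:2604.00505.
\bibitem{LFLY} C. Li, H. Farkhoor, R. Liu, J. Yosinski. Measuring the intrinsic dimension of objective landscapes. ICLR, 2018.
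\bibitem{Lotz} M. Lotz. On the volume of tubular neighborhoods of real algebraic varieties. Proc. AMS, 2015.
\bibitem{MS} R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS, 2023.
\bibitem{Men} S. Mendelson. Learning without concentration. J. ACM, 2015.
\bibitem{MoS} A. Morgan, A. Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. Appl. Math. Comput., 1987.
\bibitem{MOSW} A. Munteanu, S. Omlor, Z. Song, D. Woodruff. Bounding the width of neural networks via coupled initialization. ICML, 2022.
\bibitem{NK} V. Nagarajan, J. Z. Kolter. Generalization in deep networks: the role of distance from initialization. arXiv:1901.01672.
\bibitem{TT} H. Taheri, C. Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. JMLR, 2024.
\bibitem{TTM} H. Taheri, C. Thrampoulidis, A. Mazumdar. Sharper guarantees for learning neural network classifiers with gradient methods. arXiv:2410.10024.
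\bibitem{War} H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS, 1968.
\bibitem{ZWWLKY} J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft, Y. Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Preliminaries}

\subsection{Standard facts}
\begin{itemize}
\item[(F1)] \emph{Gaussian shift.} If $X$ is standard Gaussian and $u$ is fixed, then $\Pr(X\in A)\ge\Pr(X+u\in A)^2e^{-\|u\|^2}$. This is Cauchy--Schwarz, and $A$ may also depend on variables independent of $X$.
\item[(F2)] \emph{Warren} \cite{War}. If $n\ge j$, then $n$ polynomials of degree at most $D$ on $\R^j$ have at most $(4eDn/j)^j$ nonempty cells.
\item[(F3)] \emph{Two-homogeneous B\'ezout} \cite{MoS}. Consider $j+n$ equations on $\C^j\times\C^n$, each of degree at most $D$ in the first block and at most $1$ in the second. They have at most $\binom{j+n}jD^j$ isolated solutions.
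\item[(F4)] \emph{Lelong and Wirtinger} \cite{Chi}. Let $Z\subset\C^M$ be an algebraic set of pure dimension $j$, and let $\omega_j$ be the volume of the unit ball of $\R^j$. In a ball of radius $r$ centered on $Z$, the set $Z$ has volume at least $\omega_{2j}r^{2j}$. The volume of a Borel subset of $Z$ is the sum of the volumes of its projections to the $\binom Mj$ coordinate $j$-planes, counted with multiplicity. Almost everywhere the multiplicity is at most $\deg Z$.
\item[(F5)] \emph{Kane} \cite{Kane}. If $p$ has degree at most $D$ and $g,\xi$ are independent standard Gaussian vectors, then $\Pr(|\langle\nabla p(g),\xi\rangle|>\kappa|p(g)|)\le CD^2/\kappa$.
\item[(F6)] \emph{Maurey.} Call $\pi'\in\Delta_n$ \emph{$M$-sparse} if it is an average of $M$ vertices. There are at most $n^M$ such points. If all $\|h_i\|\le K$, every $\pi\in\Delta_n$ has an $M$-sparse $\pi'$ with $\|\sum_i(\pi_i-\pi'_i)h_i\|\le K/\sqrt M$.
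\end{itemize}

\subsection{Path length and symmetrization}

\begin{lemma}\label{lem:path}
Under \eqref{eq:des}, the path length $P_T=\eta\sum_{t<T}\|\nabla\Fh(w_t)\|$ satisfies $P_T^2\le2A_T\log(eT)$.
\end{lemma}
\begin{proof}
By \eqref{eq:des} and summation by parts, $\eta\sum_{t<T}(t+1)\|\nabla\Fh(w_t)\|^2\le2\sum_{t<T}\Fh(w_t)$. Apply Cauchy--Schwarz with $\sum_{t<T}1/(t+1)\le\log(eT)$.
\end{proof}

This proves Corollary \ref{cor:curve}. Call $b\in\{0,1\}^{2n}$ a \emph{$\gamma$-pattern} of $w$ on $2n$ labeled points if
\[
\mathbf 1\{y_i\Phi(w,x_i)\le0\}\le b_i\le\mathbf 1\{y_i\Phi(w,x_i)\le\gamma\}\qquad\text{for all }i.
\]

\begin{lemma}\label{lem:sym}
Suppose that for any fixed $2n$ labeled points, with probability at least $1-\delta/4$ over $w_0$, some set of size at most $e^H$ contains a $\gamma$-pattern of every $w\in B(w_0,\rho)$. Then, with probability at least $1-\delta$, all $w\in B(w_0,\rho)$ satisfy $\err(w)\le2\eh_\gamma(w)+\alpha$, where $\alpha=8(H+\log(4/\delta))/n$.
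\end{lemma}
\begin{proof}
Suppose $w$ violates the bound, and draw a second sample. By Chebyshev's inequality, with probability at least $1/2$ the error frequency of $w$ on it is at least
\[
\err(w)-\sqrt{2\err(w)/n}\ge\tfrac34\err(w)-2/n\ge\tfrac32\eh_\gamma(w)+\alpha/2.
\]
If a pattern of $w$ has $u$ ones on the first sample and $u'$ on the second, this gives $u'-u\ge(u+u')/5+2\alpha n/5$. Swap the $i$th points of the two samples independently at random. By Hoeffding's inequality, a fixed pattern satisfies the last inequality with probability at most $e^{-4\alpha n/25}$. So a violation has probability at most $2(\delta/4+e^{H-4\alpha n/25})\le\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:slice}}\label{app:slice}

\subsection{Two lemmas on complex varieties}

\begin{lemma}[A curve meets a random hyperplane]\label{lem:hit}
Let $V\subset\C^{s+2}$ be an irreducible algebraic curve through $0$, and let $r>0$. Let $\xi$ have independent circular complex Gaussian entries with $\E|\xi_j|^2=1$. With probability at least $ce^{-4s}$, we have $\|\xi\|^2\le Cs$ and some $z\in V$ satisfies $\|z\|\le r$ and $\xi^\top z=r\sqrt s$.
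\end{lemma}
\begin{proof}
Let $V_r=V\cap\{\|z\|\le r\}$. By the maximum principle on $V$, every function $h$ that is pluriharmonic near $V_r$ satisfies $h(0)\le\max_{V\cap\{\|z\|=r\}}h$. The Hahn--Banach and Riesz theorems then give a probability measure $\nu$ on $V\cap\{\|z\|=r\}$ with $h(0)=\int h\,d\nu$ for all such $h$.

Put $h_\xi(z)=\log|1-\xi^\top z/(r\sqrt s)|$, and let $E$ be the event that the hyperplane $\xi^\top z=r\sqrt s$ meets $V_r$. Outside $E$, the function $h_\xi$ is pluriharmonic near $V_r$, so $\int h_\xi\,d\nu=0$.

For $\|z\|=r$, the variable $\zeta=\xi^\top z/r$ is a standard complex Gaussian. Jensen's formula gives
\[
\E h_\xi(z)=\E\log_+(|\zeta|/\sqrt s)\ge\tfrac{\log2}2\Pr(|\zeta|^2\ge2s)=\tfrac{\log2}2e^{-2s}.
\]
Also $\E h_\xi(z)^2\le C$, because the density of $\zeta/\sqrt s$ near $1$ is bounded uniformly in $s$. Hence
\[
\tfrac{\log2}2e^{-2s}\le\E\Big[\mathbf 1_E\int h_\xi\,d\nu\Big]\le\sqrt{C\Pr(E)}.
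\]
Finally, $\Pr(\|\xi\|^2>Cs)\le2^{s+2}e^{-Cs/2}$, which is at most $\Pr(E)/2$ for large $C$.
\end{proof}

\begin{lemma}[Few real points are near a variety]\label{lem:real}
Let $Z\subset\C^M$ be algebraic, with irreducible components of dimension at most $j_0$ whose degrees sum to at most $\Lambda$. Let $r\le1/8$. The real points of norm at most $\sqrt2$ within distance $2r$ of $Z$ can be covered by $2^M\Lambda(12/r)^{j_0}$ balls of radius $4r$.
\end{lemma}
\begin{proof}
Take a component $Z'$ of dimension $j$. Among its points within $2r$ of the real ball of radius $\sqrt2$, choose a maximal $2r$-separated set. The balls of radius $r$ around the chosen points are disjoint and lie in $U=\{\|\mathrm{Re}\,z\|\le2,\ \|\mathrm{Im}\,z\|\le3r\}$. By (F4), each contains volume at least $\omega_{2j}r^{2j}$ of $Z'$, while $Z'\cap U$ has volume at most $2^M\deg(Z')\,\omega_j^2(6r)^j$. Since $\omega_j^2\le2^j\omega_{2j}$, at most $2^M\deg(Z')(12/r)^j$ points were chosen. Take balls of radius $4r$ around them and sum over the components.
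\end{proof}

\subsection{The dichotomy}

Put $b=D(1+n/s)$ and $r=c_0/b$. The constant $c_0\le1/8$ is chosen at the end, and $C_0=c_0^{-2}$. Then \eqref{eq:s} gives
\[
\rho^2/r^2\le s,\qquad b^2\le s,\qquad s\ge64.
\]
No other constant below depends on $c_0$. For $a\in\R^s$ with $\|a\|\le r$, let
\[
t(a)=(\sqrt{1-\|a\|^2},\,a),\qquad\psi(a)=(\Gamma t(a)+G_2)/\sqrt2\in\mathcal S.
\]

Condition on $w_0$. Fix a cell $\mathcal C$ and a vector $u$ with $\|u\|\le\rho$ and $w_0+u\in\mathcal C$. Let $K$ be the connected component of $0$ in $\{a:\|a\|\le r,\ \psi(a)+u\in\mathcal C\}$. Say that $K$ \emph{escapes} if it contains a point of norm $r$, and that it is \emph{trapped} otherwise.

\paragraph{Case 1: $K$ escapes with conditional probability at least $1/2$.}
Let $a^*\in K$ have norm $r$. An independent uniform $\xi\in S^{s-1}$ satisfies $\langle\xi,a^*\rangle\ge r/2$ with probability at least $3^{-s}$. In that case, since $K$ is connected, some $a\in K$ has $\langle\xi,a\rangle=r/2$. Replacing $Y$ by $Y+(2\sqrt2/r)u\xi^\top$ turns $\psi(a)$ into $\psi(a)+u\in\mathcal C$.

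By Fubini's theorem, there is a fixed $\xi$ for which the slice built from this shifted matrix meets $\mathcal C$ with conditional probability at least $3^{-s}/2$. The shift has squared norm at most $8\rho^2/r^2\le8s$. So (F1) gives $\Pr(\mathcal S\cap\mathcal C\ne\emptyset\mid w_0)\ge e^{-Cs}$, as required.

\paragraph{Case 2: $K$ is trapped with conditional probability at least $1/2$.}
We show that the set of $w_0$ for which some pair $(\mathcal C,u)$ falls in this case has probability at most $e^{-s}$.

Draw further independent standard Gaussians $v\in\R^{s+1}$ and $X_1,X_2\in\R^{N\times(s+2)}$. Put $X=X_1+\mathrm iX_2$ and $\Gamma'=(G_2,X_1,X_2)$. For $(t,t',\mu)\in\C^{s+1}\times\C^{2s+5}\times\C$, consider the $s+1$ equations
\begin{equation}\label{eq:crit}
\sum_{i=1}^n\frac{\Gamma^\top\nabla p_i(\theta)}{p_i(\theta)}-\mu t=v,\qquad\text{where }\theta=\frac{\Gamma t+\Gamma't'}{\sqrt2}\text{ and all }p_i(\theta)\ne0.
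\end{equation}
Let $\mathcal H$ be the event that \eqref{eq:crit} has a solution with $\|(t,t')-(e_0,e_0)\|\le2r$. This event does not refer to $\mathcal C$ or $u$. It suffices to prove two estimates, for an absolute constant $C_2$:
\begin{equation}\label{eq:two}
\Pr(\mathcal H\mid w_0)\ge e^{-C_2s}\ \text{ in Case 2},\qquad\qquad\Pr(\mathcal H)\le e^{-(C_2+1)s}.
\end{equation}
Markov's inequality then completes the proof.

\subsection{The first estimate in \eqref{eq:two}}

Suppose $K$ is trapped, and fix $v$ and $X$. Then $K$ is open and bounded, and at each of its boundary points some $p_i(\psi(a)+u)$ vanishes. Therefore
\[
a\mapsto\sum_i\log|p_i(\psi(a)+u)|-\langle v,t(a)\rangle/\sqrt2
\]
attains its maximum at some $a\in K$. By the Lagrange condition on the sphere, $t=t(a)$ and some real $\mu$ satisfy the equations in \eqref{eq:crit} with $\psi(a)+u$ in place of $\theta$.

Keep $t$ and $\mu$ fixed, and replace $\theta$ by
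\[
\theta(z)=\psi(a)+u+Xz/\sqrt2,\qquad z\in\C^{s+2}.
\]
Clearing denominators gives $s+1$ polynomial equations in $s+2$ unknowns, and $z=0$ solves them. So the solution set contains an irreducible curve $V$ through $0$. The product $\prod_ip_i(\theta(z))$ is nonzero at $0$, and hence vanishes at only finitely many points of $V$. The hyperplane of Lemma \ref{lem:hit} almost surely avoids these points.

Let $\xi$ and $z$ be as in that lemma, and set
\[
X^\xi=X+\frac{\sqrt2}{r\sqrt s}\,u\xi^\top,\qquad t'=(1,z,\mathrm iz).
\]
Then $X^\xi z=Xz+\sqrt2u$. So $(t,t',\mu)$ solves \eqref{eq:crit} exactly when $\Gamma'$ is built from $X^\xi$ in place of $X$. Moreover, $\|(t,t')-(e_0,e_0)\|^2\le2\|a\|^2+2\|z\|^2\le4r^2$.

By Fubini's theorem, there is a fixed $\xi$ with $\|\xi\|^2\le Cs$ such that $\mathcal H$ holds for $X^\xi$ with conditional probability at least $ce^{-4s}/2$. The shift has squared norm at most $2C\rho^2/r^2\le2Cs$. Now (F1) gives the first estimate.

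\subsection{The second estimate in \eqref{eq:two}}

Fix $\Gamma$ and $\Gamma'$. The left side of \eqref{eq:crit} is a regular map from a Zariski open subset of $\C^{3s+7}$ to $\C^{s+1}$. By the theorem on the dimension of fibers, its fiber over $v$ is empty or of pure dimension $2s+6$, unless $v$ lies in a proper algebraic subset. A real Gaussian $v$ avoids that subset almost surely.

The degree of the closure of the fiber is the number of points of the fiber in a generic affine subspace of dimension $s+1$. Introduce variables $\nu_1,\dots,\nu_n$, and rewrite the system on this subspace as
\[
\nu_ip_i(\theta)=1\quad(i\le n),\qquad\sum_i\nu_i\Gamma^\top\nabla p_i(\theta)-\mu t=v.
\]
These equations have degree at most $2D$ on the subspace and at most $1$ in $\nu$. By (F3), the degree is at most $\binom{n+s+1}{s+1}(2D)^{s+1}\le(2eb)^{s+1}$. Let $Z\subset\C^{3s+6}$ be the closure of the projection of the fiber to $(t,t')$. Linear projection increases neither the dimension nor the degree of a component.

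For real orthogonal matrices $O,O'$, replace $(\Gamma,\Gamma',v)$ by $(\Gamma O,\Gamma'O',O^\top v)$. This preserves the joint law, and it maps solutions $(t,t',\mu)$ to $(O^\top t,O'^\top t',\mu)$. Hence $\Pr(\mathcal H)$ is at most the probability that an independent uniform point of $S^s\times S^{2s+4}$ lies within $2r$ of $Z$.

A ball of radius $4r$ contains at most a fraction $(Cr)^{3s+4}$ of this product of spheres. Lemma \ref{lem:real} therefore gives
\[
\Pr(\mathcal H)\le2^{3s+6}(2eb)^{s+1}(12/r)^{2s+6}(Cr)^{3s+4}\le C^sb^{s+1}r^{s-2}=C^sc_0^{s-2}b^3.
\]
Since $b^2\le s$ and $s\ge64$, this is at most $e^{-(C_2+1)s}$ when $c_0$ is small enough. \qed

\subsection{Proof of Corollary \ref{cor:warren}}

The claim is trivial if $s\ge n$. Otherwise $1+n/s\le2n/s$, so \eqref{eq:s} holds. By (F2), the slice always meets at most $(4eDn)^{s+1}$ cells. Summing the conclusion of Theorem \ref{thm:slice} over cells shows that at most $e^{Cs}(4eDn)^{s+1}$ cells meet the ball.

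To allow zeros, apply this to the polynomials $p_i-1/j$. For each $w_0$ and all large $j$, every vector $(\mathbf 1\{p_i(w)>0\})_i$ attained on the ball corresponds to a cell of these polynomials that meets the ball. Fatou's lemma completes the proof. \qed

\section{Proof of Theorem \ref{thm:poly}}

\paragraph{Upper bound.}
Fix $\rho$. Apply Corollary \ref{cor:warren} to the $2n$ polynomials $y_i\Phi(\cdot,x_i)$ with $s=\lceil C(D\rho n)^{2/3}+\log(4/\delta)\rceil$. Then apply Lemma \ref{lem:sym} with $\gamma=0$. Take a union bound over $\rho=1,2,4,\dots$ up to $2\sqrt n$, beyond which the claim is trivial. Its cost is absorbed in the first term.

\paragraph{Lower bound.}
Let $x$ be uniform on $[N]$, let $y=1$, and put
\[
\Phi(w,x)=\prod_{j=1}^{D/2}\big((w_x-j/D)^2-\alpha^2\big),\qquad\alpha=\frac14\Big(\frac{\rho^2}{Dn}\Big)^{1/3}\le\frac1{4D}.
\]
The point $x$ is misclassified exactly when $w_x$ lies in one of $D/2$ disjoint intervals of length $2\alpha$ in $[0,1]$. Their Gaussian measure is between $0.24D\alpha$ and $0.4D\alpha$.

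Move each misclassified training coordinate out of these intervals, by at most $2\alpha$. The expected squared distance moved is at most $1.6nD\alpha^3=\rho^2/40$. So the result lies in the ball with probability at least $39/40$. At most $n$ coordinates change. For large $N$, the test error is therefore at least $D\alpha/5$ with probability at least $0.99$. \qed

\section{Proof of Theorem \ref{thm:net}}

\subsection{Reduction to polynomials}

Fix inputs $x_1,\dots,x_n$ and define the seminorm
\[
\|w\|_\star=m^{-1/2}\max\Big\{\max_{l\ge2}\|W_l\|_2,\ \max_i\|W_1x_i\|\Big\}\le\|w\|/\sqrt m.
\]
Gaussian concentration gives
\begin{equation}\label{eq:star}
\Pr\big(\|w_0\|_\star>2+t/\sqrt m\big)\le(n+L)e^{-t^2/2}.
\end{equation}

A \emph{table} is a list of real numbers $\bar z^l_j(x_i)$, one for each pre-activation and each input, including the output. It \emph{matches} $w$ if every entry is within $1/8$ of the corresponding pre-activation of $w$. The table of a complex weight vector consists of the real parts of its pre-activations if its forward pass stays in the strip, and of zeros otherwise. Let $\Xi\in\C^N$ have independent standard Gaussian real and imaginary parts.

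\begin{lemma}[Guessing the pre-activations]\label{lem:table}
Let $\lambda\ge1$ and $\tau=c\lambda^{-L}/\sqrt{\log(2nm)}$. Fix $w$ and $w_0$ with $\|w\|_\star\le\lambda$ and $\|w-w_0\|\le\rho$. The table of $w_0+\tau\Xi$ matches $w$ with probability at least $\vartheta=e^{-\rho^2/\tau^2}/4$.
\end{lemma}
\begin{proof}
By (F1), it suffices to show that the table of $w+\tau\Xi$ matches $w$ with probability at least $1/2$. Let $(\Xi_t)_{t\le1}$ be complex Brownian motion with $\Xi_1=\Xi$. Stop $w+\tau\Xi_t$ when some pre-activation has moved by $1/8$ in modulus, or when some $W_l$ with $l\ge2$ has moved by $\sqrt m$ in spectral norm. By Doob's inequality, the second event has probability at most $4L\tau\le1/4$.

Before stopping, each pre-activation is a holomorphic function of the weights, and by the chain rule its gradient has norm at most $C\lambda^L$. Its real and imaginary parts are therefore martingales with quadratic variation at most $C\tau^2\lambda^{2L}$. It moves by $1/8$ with probability at most $4\exp(-1/(C\tau^2\lambda^{2L}))$. For small $c$, the sum over the $n(mL+1)$ pre-activations is at most $1/4$.
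\end{proof}

Given a table and an integer $J$, define a \emph{surrogate} network, with pre-activations $\tilde z$ and output $\tilde\Phi$. At each neuron and each input, it replaces $\sigma$ by its Taylor polynomial of degree $J$ at the table entry. All surrogate pre-activations are polynomials in $w$ of degree at most $(J+1)^{L+1}$.

\begin{lemma}[Accuracy of the surrogate]\label{lem:sur}
Let $\|w\|_\star\le\lambda$ with $\lambda\ge1$, and suppose $\iota=C\lambda^{2L}\sqrt m\,2^{-J}\le1/8$.
\begin{itemize}
\item[(i)] If all hidden $\tilde z$ are within $1/2$ of the table, then $|\tilde\Phi-\Phi|\le\iota$ and $\|\nabla\tilde\Phi-\nabla\Phi\|\le\iota$ at every $x_i$.
\item[(ii)] If the table matches $w$, then all $\tilde z$ are within $1/4$ of it.
\end{itemize}
\end{lemma}
\begin{proof}
By Cauchy's estimates, within distance $1/2$ of a table entry the Taylor polynomial and its derivative are within $2\beta2^{-J}$ of $\sigma$ and $\sigma'$. So, whenever $\tilde z^l$ is within $1/2$ of the table,
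\[
\|\tilde z^{l+1}-z^{l+1}\|\le\lambda\beta\big(\|\tilde z^l-z^l\|+2\sqrt m\,2^{-J}\big).
\]
Since $\tilde z^1=z^1$, induction bounds all these errors by $C\lambda^L\sqrt m\,2^{-J}$. This gives (ii) and the first part of (i).

Each block of $\nabla\Phi$ is a product of matrices $W_l/\sqrt m$, matrices $\mathrm{diag}\,\sigma'(z^l)$, and one vector, either $x_i$ or $\sigma(z^l)/\sqrt m$. In the surrogate each factor changes by at most $C\lambda^L\sqrt m\,2^{-J}$. This gives the second part of (i).
\end{proof}

We will also use the following observation. Let $\tilde w=w_0+\tau\Xi$ with $w_0$ standard Gaussian. Then
\begin{equation}\label{eq:cond}
w_0=\frac{\mathrm{Re}\,\tilde w}{1+\tau^2}+\tau'G,\qquad\tau'=\frac{\tau}{\sqrt{1+\tau^2}}\ge\frac\tau2,
\end{equation}
where $G$ is standard Gaussian and independent of $\tilde w$. Given $\tilde w$, the surrogate built from its table is a fixed polynomial. So Theorem \ref{thm:slice} and Corollary \ref{cor:warren} apply to it, with center $G$ and radius $\rho/\tau'$.

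\subsection{The two bounds}

As before, it suffices to treat a fixed $\rho\in[1,2\sqrt n]$ and to take a dyadic union bound. Fix $2n$ labeled points. By \eqref{eq:star}, with probability at least $1-\delta/8$, the whole ball satisfies $\|w\|_\star\le\lambda$, where $\lambda=C(1+(\rho+\sqrt{\log(2n/\delta)})/\sqrt m)$. Take $\tau$ and $\vartheta$ from Lemma \ref{lem:table}.

\paragraph{Proof of \eqref{eq:fast}.}
One table cannot match two networks whose outputs differ by more than $1/4$ at some point. By Lemma \ref{lem:table}, the output vectors of the ball therefore have a $1/4$-net in $\ell_\infty$ of size at most $1/\vartheta$. For each element $\phi$ of the net, take the pattern $(\mathbf 1\{y_i\phi_i<1/2\})_i$. These include a $1$-pattern of every $w$ in the ball. Apply Lemma \ref{lem:sym}.

\paragraph{Proof of \eqref{eq:free}.}
Choose $J=\lceil C\ell\rceil$ so that $\iota\le\gamma/8$. Let $D=(J+1)^{L+1}$ and $s=\lceil C(D\rho n/\tau)^{2/3}+\log(64/\delta)\rceil$. We may assume $s<n$, since otherwise the claim is trivial. Then $\rho^2/\tau^2\le(\rho n/\tau)^{2/3}$.

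Let $\mathcal P(\tilde w,w_0)$ be the set of vectors $(\mathbf 1\{y_i\tilde\Phi(w,x_i)<\gamma/2\})_i$ for $w$ in the ball. Call it \emph{small} if it has at most $(4Dn)^{Cs}$ elements. By \eqref{eq:cond} and Corollary \ref{cor:warren}, it is small with probability at least $1-e^{-s}$. By Markov's inequality, with probability at least $1-\delta/8$ over $w_0$, it fails to be small with conditional probability at most $8e^{-s}/\delta\le\vartheta/2$.

Fix $w_0$ in both good events. By Lemmas \ref{lem:table} and \ref{lem:sur}, for each $w$ in the ball, with probability at least $\vartheta/2$ over $\Xi$, the set $\mathcal P$ is small and contains a $\gamma$-pattern of $w$. Which vectors are $\gamma$-patterns of $w$ depends only on which of three intervals contains each $y_i\Phi(w,x_i)$. So there are at most $9^n$ cases.

Draw $\lceil6n/\vartheta\rceil$ independent copies of $\Xi$, and take the union of the small sets. Since $9^ne^{-3n}<1$, some outcome covers every case. The logarithm of the size of this union is at most $Cs\log(4Dn)$. Apply Lemma \ref{lem:sym}. \qed

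\section{Proof of Theorem \ref{thm:ntk}}

Let $\rho=\sqrt k/\ell^{C_1}$ and $s=\lfloor c_1k/\ell\rfloor$, for a small constant $c_1$. Take $\tau$ and $\vartheta$ from Lemma \ref{lem:table} with $\lambda=4$. Choose $J=\lceil C\ell\rceil$ so that $nmL4^{-J}\le1/4$, and so that Lemma \ref{lem:sur} gives $\iota\le\gamma/8$ even for $\lambda=12m$. For the table of $\tilde w$ and for $\pi\in\Delta_n$, define
\[
p_\pi(w)=1-\frac4{\gamma^2}\Big\|\sum_i\pi_iy_i\nabla_I\tilde\Phi(w,x_i)\Big\|^2-\sum_{l\le L}\sum_{j,i}\big(2\tilde z_j^l(x_i)-2\bar z_j^l(x_i)\big)^{2J}.
\]
This polynomial has degree $D\le\ell^C$. By Lemma \ref{lem:sur}(i),
\begin{equation}\label{eq:imp}
p_\pi(w)>0\ \text{ and }\ \|w\|_\star\le12m\quad\Longrightarrow\quad\gamma_I(w)<5\gamma/8.
\end{equation}

\paragraph{Step 1: the slice rarely meets $\{p_\pi>0\}$.}
Build the random slice through $G$, and map it to weight space by \eqref{eq:cond}. Its points are $w(t)=w_0+\tau'\Gamma(t-e_0)/\sqrt2$, and each $w(t)$ is unconditionally standard Gaussian.

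By \eqref{eq:star}, except with probability $(s+2)(n+L)e^{-2m}$, both $w_0$ and all columns of $\Gamma$ have $\|\cdot\|_\star\le4$. Then $\|w(t)\|_\star\le12m$ on the whole slice. By the product formula for the gradient, $t\mapsto\gamma_I(w(t))$ is then $Cm^C$-Lipschitz.

Take a net of $S^s$ with mesh $\gamma/(4Cm^C)$ and size $e^{Cs\ell}$. Apply Assumption \ref{ass} at each of its points. By \eqref{eq:imp}, the slice meets $\{p_\pi>0\}$ with probability at most
\[
e^{Cs\ell-k}+(s+2)(n+L)e^{-2m}\le e^{-k/2}.
\]

\paragraph{Step 2: the ball rarely meets it.}
For large $C_1$, condition \eqref{eq:s} holds for one polynomial of degree $D$ and radius $\rho/\tau'$. Theorem \ref{thm:slice}, Step 1 and Markov's inequality give
\[
\Pr\big(p_\pi>0\text{ somewhere on }B(w_0,\rho)\big)\le e^{-s}+e^{Cs-k/2}\le2e^{-s}.
\]

\paragraph{Step 3: a point of small margin would be detected.}
Suppose $\|w_0\|_\star\le3$ and some $w\in B(w_0,\rho)$ has $\gamma_I(w)<\gamma/16$. Then $\|w\|_\star\le4$, so $\|\nabla\Phi(w,x_i)\|\le C$. By (F6), with $M=\lceil C/\gamma^2\rceil$, some $M$-sparse $\pi$ satisfies $\|\sum_i\pi_iy_i\nabla_I\Phi(w,x_i)\|\le\gamma/8$.

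With probability at least $\vartheta$ over $\Xi$, the table matches $w$. In that case Lemma \ref{lem:sur} gives $p_\pi(w)\ge1-\frac14-\frac14>0$. Summing Step 2 over the sparse $\pi$, we obtain
\[
\Pr\Big(\min_{B(w_0,\rho)}\gamma_I<\gamma/16\Big)\le(n+L)e^{-m/2}+8n^Me^{\rho^2/\tau^2-s}.
\]
For large $C_1$ we have $M\log n+\rho^2/\tau^2\le s/2$, and the right side is at most $\exp(-k/\ell^{C_1})$. \qed

\section{Proof of Theorem \ref{thm:gd}}

Let $\rho=\sqrt k/\ell^{C_1}$ and $\gamma'=\gamma/16$. By Theorem \ref{thm:ntk} and \eqref{eq:star}, with probability at least $1-\delta/2$ we have $\gamma_I\ge\gamma'$ and $\|\cdot\|_\star\le4$ on $B(w_0,\rho)$. This also holds in setting (b), because there $\gamma_I$ does not depend on the output layer. On the ball,
\begin{equation}\label{eq:pl}
\|\nabla\Fh(w)\|\ge\frac{\gamma'}n\sum_i|f'(y_i\Phi(w,x_i))|.
\end{equation}

\paragraph{Descent.}
When $\|w\|_\star\le5$, the chain rule bounds $\|\nabla\Phi\|$ and $\|\nabla^2\Phi\|_2$ by $C$. Both losses satisfy $|f'|\le f$ and $|f''|\le f$, so $\|\nabla\Fh\|$ and $\|\nabla^2\Fh\|_2$ are at most $C\Fh$. Suppose $w_t$ is in the ball and $\Fh(w_t)\le\Fh(w_0)$. For small $c$, the next step is short enough that $\|w\|_\star\le5$ and $\Fh\le2\Fh(w_0)$ along it. Taylor's formula then gives \eqref{eq:des}.

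Let $T'$ be the smaller of $T$ and the first exit time from the ball. Write $A=A_{T'}$, $P=P_{T'}$ and $M=\log(eT)$. Lemma \ref{lem:path} gives $P^2\le2MA$.

\paragraph{Setting (a).}
Here $|f'|=f$, so \eqref{eq:pl} gives $A\le P/\gamma'$. Hence $A\le2M/\gamma'^2$.

\paragraph{Setting (b).}
Write $v_t$ for the output layer. Convexity gives $f(z)\le e^{-M}+M|f'(z)|+zf'(z)$. Since $\Phi$ is linear in $v$, \eqref{eq:pl} yields
\[
\Fh(w_t)\le1/T+M\|\nabla\Fh(w_t)\|/\gamma'+\langle\nabla_v\Fh(w_t),v_t\rangle.
\]
Expand $\|v_{t+1}\|^2$ and sum, using $v_0=0$ and \eqref{eq:des}. This gives
\[
\eta\sum_{t<T'}\langle\nabla_v\Fh(w_t),v_t\rangle\le\frac{\eta^2}2\sum_{t<T'}\|\nabla\Fh(w_t)\|^2\le\eta\Fh(w_0)\le1.
\]
So $A\le2+MP/\gamma'$, and hence $A\le4+2M^3/\gamma'^2$.

\paragraph{Conclusion.}
In both settings $P\le CM^2/\gamma<\rho$. So there is no exit, and $T'=T$. Monotonicity gives $\Fh(w_T)\le A/(\eta T)$. The test bound follows from \eqref{eq:fast} and $\eh_1\le\Fh/f(1)$. The proof of \eqref{eq:fast} uses the law of $w_0$ only through \eqref{eq:star}, so it also applies with a zero output layer. \qed

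\section{Proof of Corollary \ref{cor:width}}\label{app:width}

\begin{lemma}[One random layer]\label{lem:layer}
Let $\|h_i\|\le b$ and $y_i\langle Q,h_i^{\otimes q}\rangle\ge\gamma$ for all $i$, where $\|Q\|\le1$ and $\gamma\le1$. Suppose the numbers $\E\sigma^{(q)}(\|h_i\|Z)$ have a common sign and modulus at least $a>0$. Let $W$ be standard Gaussian with $m\ge\ell^C/\gamma^2$ rows, and put $h_i'=\sigma(Wh_i)/\sqrt m$. With probability at least $1-e^{-cm}$,
\[
\max_i\|h_i'\|\le2\beta b,\qquad\min_{\pi\in\Delta_n}\Big\|\sum_i\pi_iy_ih_i'\Big\|\ge c\gamma/\ell^{4q}.
\]
Here the constants also depend on $a$ and $b$.
\end{lemma}
\begin{proof}
The first bound fails with probability at most $ne^{-m/2}$. Fix $\pi$, and let $\varphi(g)=\sum_i\pi_iy_i\sigma(\langle g,h_i\rangle)$ for a standard Gaussian $g$. The numbers $\alpha_i=\pi_iy_i\langle Q,h_i^{\otimes q}\rangle$ are nonnegative, and their sum $\alpha$ is at least $\gamma$. The variable
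\[
\langle Q,\nabla^q\varphi(g)\rangle=\sum_i\alpha_i\sigma^{(q)}(\langle g,h_i\rangle)
\]
is bounded by $C\alpha$, and its mean has modulus at least $a\alpha$. So $\|\nabla^q\varphi(g)\|\ge a\gamma/2$ with probability at least some constant $c_2>0$.

All $|\langle g,h_i\rangle|$ are at most $C\sqrt\ell$, except with an arbitrarily small constant probability. Truncate the Chebyshev expansion of $\sigma$ on $[-2C\sqrt\ell,2C\sqrt\ell]$ at degree $D=\lceil C'\ell^2\rceil$. By analyticity in the strip, the result approximates $\sigma$ and $\sigma^{(q)}$ on $[-C\sqrt\ell,C\sqrt\ell]$ within $C\ell e^{-cD/\sqrt\ell}$. For large $C'$, this is an arbitrarily small multiple of $\gamma/D^{2q}$. Let $\varphi_0$ be the polynomial obtained by substituting this approximation into $\varphi$.

Let $\xi_1,\dots,\xi_q$ be independent standard Gaussian vectors. By the Paley--Zygmund inequality, conditionally on $g$,
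\[
|\nabla^q\varphi_0(g)[\xi_1,\dots,\xi_q]|\ge\tfrac12\|\nabla^q\varphi_0(g)\|
\]
with probability at least $3^{-q}/2$. By $q$ applications of (F5), the left side is at most $\kappa^q|\varphi_0(g)|$, except with probability $CqD^2/\kappa$. Take $\kappa$ to be a large multiple of $D^2$. It follows that $|\varphi(g)|\ge c\gamma/\ell^{4q}$ with probability at least $c_23^{-q}/4$.

Now $\|\sum_i\pi_iy_ih_i'\|^2$ is an average of $m$ independent copies of $\varphi(g)^2$. By Chernoff's bound it is at least $\gamma_1^2$, where $\gamma_1=c\gamma/\ell^{4q}$, except with probability $e^{-cm}$. Take a union bound over the $\lceil C/\gamma_1^2\rceil$-sparse $\pi$, which the width condition permits. Then (F6) gives the lower bound $\gamma_1/2$ for all $\pi$.
\end{proof}

\paragraph{Sufficiency.}
Apply Lemma \ref{lem:layer} to the first layer with the given $q$. By the minimax theorem, its features are then linearly separable with margin $c\gamma/\ell^{4q}$. Apply the lemma to each later layer with $q=1$, conditionally on the earlier layers. This is allowed because $t\mapsto\E\sigma'(tZ)$ is continuous and positive.

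The features of the last hidden layer are the gradient of $\Phi$ with respect to the output layer. So Assumption \ref{ass} holds for that layer, with margin $\gamma/\ell^C$ and $k=cm$. Theorem \ref{thm:gd} applies in both settings.

\paragraph{Necessity.}
Take $n=\lfloor\gamma^{-2}\rfloor$ orthonormal inputs. Every labeling is separated with margin at least $\gamma$ by $Q=\sum_iy_ix_i^{\otimes q}/\sqrt n$. By \eqref{eq:star}, $\|w_0\|_\star\le3$ with probability at least $0.95$. On this event, Lemma \ref{lem:table} with $\rho=\sqrt m$ shows that at most $4\exp(Cm\log(2nm))$ labelings are attained with margin $1$ in the ball, since no table matches two of them. This number is at most $2^n/20$. Averaging over labelings gives one that is attained with probability at most $0.1$. \qed

\end{document}
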